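# Deterministic streaming k-median with memory subexponential in the doubling dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming algorithms for k-median usually exploit the doubling dimension $D$ of a dataset by covering its clusters with small balls, which can take exponentially many points per center. We determine what a deterministic algorithm can achieve with less memory.

Consider one-pass algorithms that access the metric only through distances between the points they hold. Suppose that they hold at most $ks$ points, where $s$ is at least a fixed power of $\log n$ and $n$ bounds the stream length. For $D\le\log(n/k)$, we prove that the best deterministic approximation ratio is $\Theta(1+D/\log s)$. The algorithm attaining this ratio is oblivious to $D$, but uses unrestricted time and auxiliary memory. A second oblivious algorithm runs in polynomial time with $O((ks)^2)$ auxiliary words and has ratio $O(1+D\log(2+D)/\log s)$.

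# Chapter 1. Introduction

In k-median clustering we choose $k$ centers that minimize the total distance from the data to their nearest centers. In a general metric, a streaming algorithm learns about the data only by measuring distances to points it has kept. The number of kept points is therefore its basic resource.

Badin [2] studies what a low doubling dimension $D$ offers to an algorithm that receives a memory budget but is not told $D$. His guarantees improve once the budget per center is exponential in $D$, which is out of reach already in moderate dimension.

We ask what the dimension is worth below that threshold. Randomized algorithms achieve a constant ratio in any dimension. Deterministic algorithms offer more, since they remain correct when the stream is chosen by an adversary who watches their memory. We show that their best ratio is governed by the dimension, and that it degrades gradually as memory shrinks.

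## 1.1 Previous work

Guha et al. [11] gave a deterministic one-pass algorithm for general metrics with memory $O(n^\varepsilon)$, for $k$ small enough, and ratio $2^{O(1/\varepsilon)}$. With $k\,\mathrm{polylog}\,n$ points, their recursion gives ratio $2^{O(\log n/\log\log n)}$. Constant ratios in that space are obtained by randomized algorithms [5, 6, 8] built on Meyerson's online facility location [16]. Guo et al. [12] handle adaptive streams by randomized methods that use Euclidean coordinates.

In low dimension, covering arguments give accurate coresets [2, 13, 15], with size bounds exponential in the dimension. We know of no earlier deterministic streaming ratio that is independent of $n$ with memory subexponential in $D$.

Offline, Chang [7] determined the trade-off between distance queries and deterministic ratio for 1-median. Costa and Farokhnejad [9] gave a deterministic $O(\log(n/k))$-approximation in $\widetilde O(nk)$ time. They also proved a lower bound of $\Omega(\log n/(\log k+\log\log n))$ for that time, adapting [4]. Their algorithm judges candidate centers against the original points. We use the same principle, although a stream lets us compare a candidate only with later points.

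## 1.2 Summary of contributions

Let $s\ge(1+\lceil\log n\rceil)^{c_0}$, for an absolute constant $c_0$. The following results concern deterministic one-pass algorithms that hold at most $ks$ points, in the distance-oracle model of Chapter 2.

1. **An optimal algorithm (Theorem 9).** Ratio $O(1+D/\log s)$ is achievable without knowing $D$, if time and auxiliary memory are unrestricted.
2. **A polynomial-time algorithm (Theorem 10).** Ratio $O(1+D\log(2+D)/\log s)$ is achievable without knowing $D$, in polynomial time and $O((ks)^2)$ auxiliary words. In particular, $k\,\mathrm{polylog}\,n$ points suffice for ratio $O(1+D)$.
3. **A matching lower bound (Theorem 11).** For $D\le\log(n/k)$, every algorithm has ratio $\Omega(1+D/\log s)$, even if it knows $D$ and has unrestricted time and auxiliary memory.

Within this range of parameters, $2^{\varepsilon D}$ points per center give ratio $\Theta(1+1/\varepsilon)$. A constant ratio is possible exactly when $\log s=\Omega(D)$.

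The main difficulty is to thin a sample repeatedly without losing a cluster, when the cluster is far too complex to cover. We show that every cluster can be enlarged, by a factor $O(1+D/\log s)$ in radius, into a set that is typically described by few balls. The algorithm protects all sets with such short descriptions.

We borrow exponential random shifts from Miller, Peng and Xu [17], and the way of counting leader changes from the analysis of perturbed leaders [14]. Deterministic halving in streams is used as in [3]. The shifts appear only in our analysis.

## 1.3 Structure of this paper

Chapter 2 fixes the model. Sections 3.1–3.4 develop the building blocks, and Section 3.5 combines them. Chapter 4 proves the lower bound, and Chapter 5 lists what remains open.

# Chapter 2. Preliminary notions

The input $X$ is a stream of at most $n\ge2$ points of a metric space $(\mathcal M,\delta)$. We identify points with their positions in the stream. Logarithms are binary, and $\ell=\lceil\log n\rceil+1$. The optimum cost is
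$$\nu^\star=\min_{K\subseteq\mathcal M,\ |K|\le k}\ \sum_{x\in X}\delta(x,K).$$

**Definition (Doubling dimension).** *$D$ is the least integer such that every ball of $X$ is covered by $2^D$ balls of $X$ of half the radius.*

Thus $D<\ell$. Moreover, a subset of $X$ of diameter at most $\Delta$ splits into at most $2^{D(i+1)}$ parts of diameter at most $2^{-i}\Delta$.

**Definition (Bounded coreset [15]).** *A weighted set $Y$ is a $\lambda$-bounded coreset if some map $\tau:X\to Y$ sends $w(y)$ points to each $y$ and satisfies $\sum_x\delta(x,\tau(x))\le\lambda\nu^\star$.*

A $\lambda$-bounded coreset of at most $k$ points is, in particular, a $\lambda$-approximate solution.

**The model.** An algorithm knows $k$, $n$ and its budget $M=ks$, with $s$ an integer. Besides the arriving point it holds at most $M$ points, and it may evaluate distances between the points it holds. Discarded points are lost, and the output consists of held points. Everything else is *auxiliary memory*. A word contains a distance, a cost, or an $O(\log n)$-bit number.

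**An offline subroutine.** Let $Y$ have positive integer weights of total at most $n$. The procedure `Reduce`$(Y)$ moves all weights onto at most $k$ points of $Y$, at a cost of at most 12 times the k-median optimum of $Y$.

It runs the single-swap local search of Arya et al. [1], which is a $(5+\varepsilon)$-approximation among solutions contained in $Y$. Restricting centers to $Y$ loses a factor 2. Started from the farthest-first solution [10], which is within a factor $O(n)$ of the optimum, it takes $\mathrm{poly}(|Y|,\ell)$ time and $O(|Y|^2)$ words.

**Windows.** Let $W$ be a block of $T\le n$ consecutive points, with $T$ a power of two. Its *windows* are its dyadic subintervals, which have at most $\ell$ different lengths. A window $I$ has first position $t_I$ and halves $I_1,I_2$. For $x<z$, we write $I(x,z)$ for the largest window containing $x$ but not $z$.

# Chapter 3. Streaming algorithms for k-median clustering

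Section 3.1 reduces k-median to hitting every large set of small diameter in a block. Section 3.2 proves the geometric lemma. Sections 3.3 and 3.4 give two solutions to the hitting problem. Throughout, $b\ge2$ is an integer parameter.

## 3.1 Deterministic facility location

### 3.1.1 Problem definition

**Definition (Net routine).** *Let $\rho,G\ge1$. A $(\rho,G)$-net routine receives $r>0$ and powers of two $\sigma\le T\le n$. It reads a block of $T$ points while holding at most $G\sigma$ of them, and returns some held points.*

*For every block there must be an exceptional set $E$ of at most $T/(4\ell)$ points with the following property. If a subset $Q$ of the block avoids $E$, has at least $GT/\sigma$ points and has diameter at most $r/\rho$, then some returned point is within distance $r$ of a point of $Q$.*

Our routines will not need to know $\rho$.

### 3.1.2 Pseudocode and description

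We use a net routine in place of the coin tosses of Meyerson's algorithm.

**Algorithm 1.** One phase, with budget $L>0$.

```
B ← 12kℓ²G;  f ← L/B;  F ← ∅;  charge ← 0
while charge < L and the stream is not over:
    x ← next point;  d ← δ(x,F)            (∞ if F is empty)
    if d > f:
        add x to F with weight 1;  charge ← charge + f
    else:
        add 1 to the weight of the nearest facility
        charge ← charge + d
        if 2^(−i−1) f < d ≤ 2^(−i) f for some 0 ≤ i < ℓ:
            append x to class i
```

Let $\sigma_{\max}$ be the least power of two that is at least $4kG$. For every power of two $\sigma\le\sigma_{\max}$ with $2^i\sigma\le n$, class $i$ is cut into consecutive blocks of length $T=2^i\sigma$. The net routine runs on each block with radius $r=2^{-i-2}f$. When a block ends, the returned points join $F$ with weight zero.

Phases are joined by offline reductions, in the spirit of [5]. We first store points with their multiplicities until $k+1$ distinct ones have appeared. We apply `Reduce`, and call the result $Y$ and its cost $c>0$.

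Each phase then has budget $L=c$. After the phase we discard its running routines and its facilities of weight zero, and set $Y\leftarrow$ `Reduce`$(Y\cup F)$. We add the phase's charge and the cost of this reduction to $c$. The output is the last $Y$.

### 3.1.3 Analysis

**Lemma 1.** *A phase holds $O(k\ell^3G^2)$ points. If its charge reaches $L$, then $L\le32\rho\nu^\star$.*

*Proof.* The charge stays below $(B+1)f$. A direct opening is charged $f$. If class $i$ has $t$ points, it is charged at least $t2^{-i-1}f$ and opens at most $\ell Gt/2^i$ facilities. Hence $|F|\le2\ell G(B+1)$. The running routines hold at most $2G\sigma_{\max}$ points per class. This proves the first claim.

Fix optimal centers $K^\star$, and consider class $i$, with $t$ points and radius $r$. Each of its points satisfies $2r<\delta(x,F)\le4r$ on arrival. At most $t/4$ of them are exceptional in some completed block. Let $z$ be the number with $\delta(x,K^\star)>r/(2\rho)$. The remaining points split into $k$ sets of diameter at most $r/\rho$.

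Let $Q$ be a nonempty one of these sets, with last point $x$. The part of the class before $x$ splits into:

- at most $t/(2^i\sigma_{\max})$ blocks of the largest length;
- at most $\ell$ shorter blocks;
- fewer than $2^i$ other points.

None of these blocks contains $G2^i$ points of $Q$, since otherwise a facility within $2r$ of $x$ would have been opened before $x$ arrived. Therefore $|Q|\le t/(4k)+2\ell G2^i$.

Summing over the $k$ sets gives $t\le2z+4k\ell G2^i$. The class is thus charged at most $8rz+4k\ell Gf$. The term $8rz$ is at most $16\rho$ times the cost of the class under $K^\star$.

Directly opened points are pairwise more than $f$ apart, so all but $k$ of them are farther than $f/2$ from $K^\star$. They are charged at most $kf$ plus twice their cost under $K^\star$. The other points outside the classes are charged at most $n2^{-\ell}f\le f/2$ in total.

Altogether the charge is at most $16\rho\nu^\star+6k\ell^2Gf=16\rho\nu^\star+L/2$. □

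**Theorem 2.** *A deterministic $(\rho,G)$-net routine yields a deterministic one-pass algorithm that holds $O(k\ell^3G^2)$ points and returns an $O(\rho)$-bounded coreset of at most $k$ points.*

*Proof.* A stream with at most $k$ distinct points is represented exactly. Otherwise, by the triangle inequality, $c$ bounds the cost of mapping the points of all finished phases, and of the initial prefix, to $Y$. Initially $c\le12\nu^\star$.

A phase has charge at most $2L$, so the optimum of $Y\cup F$ is at most $\nu^\star+3L$. The new value of $c$ is therefore at most $39L+12\nu^\star$. If the phase exhausted its budget, Lemma 1 bounds this by $1260\rho\nu^\star$, however many phases came before. Only the last phase can fail to exhaust its budget, and its budget obeys the same bound. □

## 3.2 Random shifts in doubling metrics

Let $\beta$ assign a nonnegative number to each point. We say that $x'$ *dominates* $x$ if $\beta(x')\ge\beta(x)+\delta(x,x')$. An element of a sequence is a *record* if its $\beta$-value exceeds that of all preceding elements. Put $P=34\ell^2$.

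**Lemma 3.** *There is an absolute constant $c_1\ge1$ with the following property. Let $Q\subseteq X$ have diameter at most $\Delta$, where $\Delta>0$. There is a random $\beta:Q\to[0,\infty)$, with almost surely distinct values, such that*
$$\mathbb E\max\beta\le c_1(1+D)\Delta/\ln b.$$
*Moreover, for every fixed sequence of distinct elements of $Q$, in any order:*

(a) *the expected number of records is at most $P$;*

(b) *the expected sum of the distances between consecutive records is at most $c_1(1+D)\Delta$;*

(c) *the expected number of elements not dominated by a preceding element is at most $bP$.*

*Proof.* Let $p=\lceil\log\ell\rceil+1$. For $1\le i<p$, partition $Q$ into at most $2^{D(i+1)}$ nonempty parts of diameter at most $2^{-i}\Delta$. At scale $p$, partition it into singletons. The partitions need not be nested. Two points that are first separated at scale $i$ are at distance at most $\Delta_i=2^{1-i}\Delta$.

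Set $a_i=1/(2i(i+1))$ for $i<p$ and $a_p=1/2$, so that $\sum_i a_i\le1$. Give each part at scale $i$ an independent exponential variable of mean
$$\mu_i=\frac{\Delta_i}{a_i\ln b}.$$
Let $\beta(x)$ be the sum of the variables of the parts containing $x$, and write $\beta^\star=\mathbb E\max\beta$.

The maximum of $N$ independent exponentials of mean $\mu$ has expectation at most $\mu(1+\ln N)$. Hence
$$\beta^\star\le\frac{\Delta}{\ln b}\Big(2+\sum_{i\ge1}4i(i+1)2^{-i}\big(1+D(i+1)\big)\Big)\le\frac{c_1(1+D)\Delta}{\ln b}.$$
Using $N\le n$ at every scale instead gives $\beta^\star\le34\ell\Delta/\ln b$. Since $\mu_p\ge\Delta/(\ell\ln b)$, we have $\beta^\star/\mu_p\le P$.

Fix a sequence $x_1,x_2,\dots$, and let $M_j$ be the maximum of $\beta$ on its first $j$ elements, with $M_0=0$. Let $A_{j,i}$ be the event that $x_j$ is a record and that the previous record, if any, lies in a different part at scale $i$. We claim that
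$$\mu_i\Pr[A_{j,i}]\le\mathbb E[M_j-M_{j-1}].\tag{1}$$

Fix all variables except the variable $e$ of the part of $x_j$ at scale $i$. Write $\beta(x_j)=v+e$. Let $v'+e$ be the largest preceding value in that part, with $v'=-\infty$ if there is none. Let $m$ be the largest preceding value outside the part, or $0$ if there is none.

Up to a null event, $A_{j,i}$ requires $e\in(m-v,m-v')$. If this interval is nonempty, $M_j-M_{j-1}$ equals the length of its portion below $e$. Its expectation is
$$\int_{m-v}^{m-v'}\Pr[e>a]\,da\ \ge\ \mu_i\Pr[e\in(m-v,m-v')].$$
This proves (1).

Summing over $j$ gives $\sum_j\Pr[A_{j,i}]\le\beta^\star/\mu_i$. Taking $i=p$ proves (a). The expected sum in (b) is at most $\sum_i\Delta_i\beta^\star/\mu_i\le\beta^\star\ln b$.

For (c), fix $x_j$ and, for every $i$, add $\Delta_i$ to the variable of its part at scale $i$. For each $x'\ne x_j$, this raises $\beta(x_j)-\beta(x')$ by at least $\delta(x_j,x')$. It therefore maps outcomes where $x_j$ is undominated by preceding elements to outcomes where $x_j$ is a record. The translation multiplies the density by $\prod_i e^{-\Delta_i/\mu_i}\ge1/b$. So the probability of being undominated is at most $b$ times that of being a record, and (c) follows from (a). □

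## 3.3 A net routine of optimal stretch

### 3.3.1 Pseudocode and description

The routine records the distance from each arriving point to every held point. Define the *trailing ball*
$$B(x,a)=\{y:\ y\le x,\ \delta(x,y)\le a\}.$$
The routine knows which held points belong to any trailing ball, even after $x$ has been discarded. Indeed, every held $y<x$ was already held when $x$ arrived.

Put $z=8\ell bP$, $\varepsilon=1/(4\ell)$ and $\kappa=2\ell^2z/\sigma$. A *range* is a union of at most $z$ trailing balls around points seen so far. The summary $S(I)$ of a window with $|I|\ge\sigma$ has $\sigma$ points, each of weight $|I|/\sigma$.

**Algorithm 2.**

```
when a window I with |I| = σ ends:  S(I) ← I
when a window I with |I| > σ ends (shorter windows first):
    pair the points of S(I₁) ∪ S(I₂)
    keep one point of each pair, with doubled weight, so that (2) holds
    call the result S(I)
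return S(W)
```

The requirement is that, for every range $R$,
$$w(S(I)\cap R)\ge(1-\varepsilon)\big(w(S(I_1)\cap R)+w(S(I_2)\cap R)\big)-\kappa|I|.\tag{2}$$
The routine finds a suitable choice by exhaustive search.

### 3.3.2 Analysis

**Lemma 4.** *Algorithm 2 is a $(\rho,G)$-net routine with $\rho=O(1+D/\log b)$, $G=6\ell^3z$ and $E=\emptyset$.*

*Proof.* The routine holds at most $(\ell+1)\sigma$ points. We first check that (2) can be satisfied.

The ranges have at most $(n^2+1)^z\le2^{2\ell z}$ distinct traces on the $2\sigma$ paired points. Keep a uniformly random point of each pair. Suppose that a trace has $a$ points, of which $a'$ are kept. By Hoeffding's inequality,
$$2a'-a\ge-\sqrt{4a\ell z}\ge-\varepsilon a-\ell z/\varepsilon$$
except with probability $e^{-2\ell z}$. A union bound gives a choice that works for all traces. Multiplying by the old weight $|I|/(2\sigma)$ gives (2).

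Let $\rho=\max\{1,2c_1(1+D)/\ln b\}$, and take $Q$ as in the definition of a net routine. Apply Lemma 3 with $\Delta=r/\rho$, and define
$$R(I)=\bigcup_{x\in Q\cap I}B(x,\beta(x)).$$
This set contains $Q\cap I$, as well as $R(I_1)$ and $R(I_2)$. If a later point $x'$ dominates $x$, then $B(x,\beta(x))\subseteq B(x',\beta(x'))$.

Call $I$ *bad* if more than $z$ points of $Q\cap I$ are undominated by later points of $Q\cap I$. If $I$ is not bad, then $R(I)$ is a range.

By Lemma 3(c), applied in reverse order of arrival, each window is bad with probability at most $1/(8\ell)$. Thus, with probability at least $3/4$, at least half of $Q$ lies in no bad window. Also $\max\beta\le r$ with probability at least $1/2$. Fix $\beta$ with both properties.

Let $q^\circ(I)$ count the points of $Q\cap I$ that lie in no bad subwindow of $I$, including $I$ itself. For $|I|=2^j\sigma$, induction on $j$ gives
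$$w(S(I)\cap R(I))\ge(1-\varepsilon)^jq^\circ(I)-j\kappa|I|.$$
Indeed, this is immediate if $j=0$ or $I$ is bad, and otherwise follows from (2).

For $I=W$, the right-hand side is at least $\frac38|Q|-\ell\kappa T$. This is positive, because $|Q|\ge GT/\sigma=3\ell\kappa T$. So some returned point lies in $R(W)$, and it is within distance $r$ of a point of $Q$. □

## 3.4 A polynomial-time net routine

### 3.4.1 Pseudocode and description

With small auxiliary memory we will protect only single balls, and only for most centers. To compensate, later points vote for earlier samples, which restores weight to a cluster before it disappears.

The routine stores *tokens*, which are weighted copies of points. A token's *date* is the position of its point. In this section we use
$$g(I)=\max\{1,|I|/\sigma\},\qquad\varepsilon=\frac1{128P},\qquad\gamma=\frac r{160P\ell}.$$
The *grid radii* are the multiples of $\gamma$ in $[0,r]$.

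**Algorithm 3.**

```
for each arriving point x:
    create a token for x, of weight 1
    for each window I with x in I₂ and S(I₁) nonempty:
        x votes for its nearest token y of S(I₁)
        if y's votes in I reach a multiple of g(I₁):
            create a copy of y of weight g(I₁), outside S(I₁)
    open the accounts of x
    for each window I ending at x, from shortest to longest:
        if |I| > σ: pair the tokens dated in I, and in each
                    pair double one weight and delete the other token
        S(I) ← the tokens dated in I
return S(W)
```

An unpaired token is paired with a dummy. Every token of $S(I)$ has weight $g(I)$. The votes in a window create at most $\min\{\sigma,|I|/2\}$ copies, so induction gives $|S(I)|\le\sigma(1+\log|I|)$. The routine therefore holds $O(\sigma\ell^2)$ tokens.

The *accounts* of $x$ are sets of tokens. Take a window $I\ni x$, a grid radius $a$, and a threshold $h=(1+\varepsilon)^j$ with $j\ge0$ an integer. List the current tokens dated in $I$ and within distance $a$ of $x$, by decreasing date. The shortest prefix of weight at least $h$, if it exists, is an account. Each point has at most $H=\ell^{O(1)}$ accounts.

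Let an account $\mathcal A$ have window $I$ and initial weight $u$, and let $\hat u$ be the least power of two that is at least $u$. Its potential is
$$\Phi_{\mathcal A}=\frac{\big(\sum_{y\in\mathcal A}w_y-u\big)^2+\sum_{y\in\mathcal A}w_y\big(g(I)-w_y\big)}{\hat u\,g(I)},$$
where deleted tokens have weight zero. The potential is frozen once $S(I)$ is formed. Pairs are resolved one at a time, choosing the alternative with the smaller total potential.

Accounts are not stored individually. For each unfinished window, we store the sum of their potentials as a quadratic polynomial in the weights of the held tokens. Its coefficients are dyadic rationals of $O(\log n)$ bits. This takes $O(\sigma^2\ell^5)$ words and $\mathrm{poly}(\sigma,\ell)$ time per point.

### 3.4.2 Analysis

For $t\le x$, let $u(x,t,a)$ be the weight of the tokens dated in $[t,x]$ and within distance $a$ of $x$, at the moment when $x$ opens its accounts. It is always at least 1.

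**Lemma 5.** *There are $\kappa=\ell^{O(1)}/\sigma$ and a set $E$ of at most $T/(4\ell)$ points such that the following holds for $x\notin E$, $t\le x$ and every grid radius $a$. The tokens dated in $[t,x]$ and within distance $a$ of $x$ have weight at least*

(a) *$(1-2\varepsilon)u(x,t,a)-\kappa|I|$ in $S(I)$, for every window $I\supseteq[t,x]$;*

(b) *$(1-2\varepsilon)u(x,t,a)-\kappa|I(x,z)|$ when any later point $z$ opens its accounts.*

*Proof.* Resolve a pair of tokens of weight $w$ at random. If exactly one belongs to $\mathcal A$, the expectation of the square in $\Phi_{\mathcal A}$ increases by $w^2$. Otherwise the square is unchanged. The expectation of the second sum decreases by $w^2$ for each of the two tokens that belongs to $\mathcal A$. Thus the better alternative never increases the total potential.

Each account starts with potential at most 1, so the frozen potentials are nonnegative and sum to at most $HT$. Put $\Lambda=4\ell H$. Let $E$ consist of the points having an account of frozen potential above $\Lambda$. Then $|E|\le T/(4\ell)$.

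For $x\notin E$, an account of initial weight $u$ ends with weight at least
$$u-\sqrt{2u\,g(I)\Lambda}\ \ge\ (1-\varepsilon)u-\frac{\Lambda g(I)}{2\varepsilon}.$$
There is no loss when $|I|\le\sigma$, so we may replace the last term by $\kappa|I|$, with $\kappa=\Lambda/(2\varepsilon\sigma)$.

For (a), use the largest threshold $h\le u(x,t,a)$. Its account contains only tokens dated in $[t,x]$, and has initial weight at least $(1-\varepsilon)u(x,t,a)$.

For (b), apply (a) to the part of $[t,x]$ inside $I(x,z)$. The summary of that window is still held when $z$ opens its accounts. Tokens dated before that window have not been thinned since $x$ arrived. □

We now fix the parameters of the analysis. By Chapter 2, there is an integer $N\le n$ with $\log N=O(D\log(2+D))$ such that any subset of $X$ of diameter at most $\Delta$ splits into at most $N$ parts of diameter at most
$$\Delta'=\frac{\Delta}{32c_1(1+D)}.$$
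Put
$$A=\Big\lceil\frac{\log(2N)}{\log b}\Big\rceil\le\ell,\qquad\Delta=\gamma\Big\lfloor\frac{160P\ell}{4A+1}\Big\rfloor,\qquad\rho=8A+2.$$
Then $\Delta\ge32P\gamma$, $\Delta\ge r/\rho$ and $(4A+1)\Delta\le r$. Also put
$$\alpha=\frac1{8\ell},\qquad\theta'=\frac\alpha{2\ell},\qquad\theta=\frac{\theta'\alpha}{96bP},\qquad\kappa'=\frac{\theta\alpha^2}8.$$
Choose $G=b\,\ell^{O(1)}$ so that $G\ge4\ell\kappa\sigma/\kappa'$ and the routine holds at most $G\sigma$ tokens. This choice does not depend on $D$.

Fix $Q$ as in the definition of a net routine, and write $q(I)=|Q\cap I|$. Call $x\in Q$ *regular* if every window $I\ni x$ satisfies:

- **(R1)** $\kappa|I|\le\kappa'q(I)$;
- **(R2)** if $|I|\ge2$, the half containing $x$ has at least $\alpha q(I)$ points of $Q$;
- **(R3)** at least $\alpha q(I)$ points of $Q\cap I$ arrive no earlier than $x$.

For each window length, (R1) excludes at most $\kappa T/\kappa'\le|Q|/(4\ell)$ points. Each of the other conditions excludes at most $\alpha|Q|$. So at least half of $Q$ is regular. We can therefore fix a set $C$ of at least $|Q|/(2N)$ regular points with diameter at most $\Delta'$.

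The next lemma gathers weight seen by many points of $C$ around one of them.

**Lemma 6.** *Let $[t_1,z_1],\dots,[t_m,z_m]$, with $m\ge1$, be disjoint intervals in a window $I$, listed from left to right, with all $z_i\in C$. Let $a\le r-\Delta$ be a grid radius, and put $U=\sum_i u(z_i,t_i,a)$. Then some $z\in C\cap I$ satisfies*
$$u(z,t_I,a+\Delta)\ge\frac U{12P}-\ell\kappa|I|.$$

*Proof.* Apply Lemma 3 to $C$, with diameter bound $\Delta'$ and with 2 in place of $b$. Form a forest in which the parent of $z_i$ is the first later $z_j$ with larger $\beta$-value.

The path from $z_i$ to its root consists of the records of $z_i,z_{i+1},\dots,z_m$. Call $i$ *short* if this path has at most $16P$ vertices and length at most $\Delta/2$. By Lemma 3(a,b), each index is short with probability at least $7/8$.

The roots are the records of the reversed sequence, so their expected number is at most $P$. Similarly, if $z'$ has parent $z$, then $z'$ is a record of the reversed subsequence lying in $I(z',z)$. Hence the sum of $|I(z',z)|$ over all edges has expectation at most $P\ell|I|$.

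By Markov's inequality, each of the following events has probability at least $3/4$:

- short indices contribute at least $U/2$ to $U$;
- there are at most $4P$ roots;
- the sum over edges is at most $4P\ell|I|$.

Fix $\beta$ for which all three hold. Keep only the vertices on the paths of short indices, and round edge lengths up to multiples of $\gamma$. For a kept vertex $z$, let $d(z)$ be the largest rounded distance along the forest from a short descendant to $z$, counting $z$ as its own descendant. Then $d(z)\le\Delta/2+16P\gamma\le\Delta$.

Let $t(z)$ be the least $t_i$ among the descendants of $z$ in the full forest, and put $y(z)=u(z,t(z),a+d(z))$. The descendants of a vertex have consecutive indices ending at that vertex. So the intervals $[t(z'),z']$ of the children of $z_i$ are disjoint from one another and from $[t_i,z_i]$. Lemma 5(b) gives
$$y(z_i)\ge u(z_i,t_i,a)+\sum_{z'\text{ kept child of }z_i}\big((1-2\varepsilon)y(z')-\kappa|I(z',z_i)|\big).$$
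Since $(1-2\varepsilon)^{16P}\ge3/4$, the values of $y$ at the kept roots sum to at least $3U/8-4P\ell\kappa|I|$. The largest of these at most $4P$ values satisfies the claim. □

Call a window $I$ *$j$-rich* if $|C\cap I|\ge b^{-j}q(I)>0$. A rich window contains a regular point, so it satisfies (R1).

**Lemma 7.** *For $0\le j\le A$, every $j$-rich window $I$ contains a point $x\in Q$ with $u(x,t_I,(4j+1)\Delta)\ge\theta q(I)$.*

*Proof.* If $j=0$, then $Q\cap I\subseteq C$. Apply Lemma 6 to the single points of $Q\cap I$, with $a=0$, and use (R1).

Now assume the claim for $j<A$, and put $a=(4j+1)\Delta$.

*Step 1: every $j$-rich window $I$ contains $x\in Q$ with $u(x,t_I,a+2\Delta)\ge\theta'q(I)$.*

If $q(I)\le2/\alpha$, a point's own token suffices. Otherwise, note that a $j$-rich window of length at least 2 has a $j$-rich half. Descend through such halves to the first window $I'$ with $q(I')\le\alpha q(I)/2$. By (R2), $q(I')\ge\alpha^2q(I)/2$. By induction, some $x\in Q\cap I'$ has
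$$u(x,t_{I'},a)\ge\theta\alpha^2q(I)/2.$$

Apply (R3) to a point of $C\cap I'$. It shows that at least $\alpha q(I)/2$ points $z\in Q\cap I$ come after $I'$. The window $I(x,z)$ takes at most $\ell$ values. So there is a set $Z$ of at least $\theta'q(I)$ such points with a common value $J$, where $I'\subseteq J\subset I$.

By Lemma 5(a) and (R1), the weight of $S(J)$ within distance $a$ of $x$ is at least
$$\big((1-2\varepsilon)\theta\alpha^2/2-\kappa'\big)q(I)>0.$$
Every point of $Z$ therefore votes for a token of $S(J)$ within distance $a+\Delta$ of itself. All these tokens are within $a+2\Delta$ of the last point $z$ of $Z$.

A token with $v$ votes weighs, together with its copies, $g(J)(1+\lfloor v/g(J)\rfloor)\ge v$. Hence $u(z,t_I,a+2\Delta)\ge|Z|$, which completes Step 1.

*Step 2: the claim holds for $j+1$.*

Let $I$ be $(j+1)$-rich. If it is $j$-rich, Step 1 suffices. Otherwise let $J_1,\dots,J_m$ be its maximal $j$-rich subwindows, from left to right. They cover $C\cap I$, since each single point of $C$ is a $j$-rich window.

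The parent of $J_i$ is not $j$-rich. Together with (R2), this gives $|C\cap J_i|\le b^{-j}q(J_i)/\alpha$. Consequently
$$\sum_i q(J_i)\ge\alpha b^j|C\cap I|\ge\alpha q(I)/b.$$
Let $x_i\in J_i$ be the point given by Step 1. If $J_m$ contributes at least a third of this sum, then $x_m$ proves the claim.

Otherwise the indices $i<m$ of one parity contribute at least a third. For each of them choose $z_i\in C\cap J_{i+1}$. The intervals $[t_{J_i},z_i]$ are disjoint, and Lemma 5(b) gives
$$u(z_i,t_{J_i},a+3\Delta)\ge(1-2\varepsilon)\theta'q(J_i)-\kappa|I(x_i,z_i)|.$$
The windows $I(x_i,z_i)$ have distinct right ends, so their total length is at most $\ell|I|$. The left-hand sides thus sum to at least $\theta'\alpha q(I)/(4b)-\ell\kappa|I|$.

Lemma 6 now gives $z\in C\cap I$ with
$$u(z,t_I,a+4\Delta)\ge2\theta q(I)-2\ell\kappa|I|\ge\theta q(I),$$
where the last inequality uses (R1). □

**Lemma 8.** *Algorithm 3 is a $(\rho,G)$-net routine with $\rho=O(1+D\log(2+D)/\log b)$ and $G=b\,\ell^{O(1)}$.*

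*Proof.* The block $W$ is $A$-rich. By Lemma 7, some $x\in Q$ has $u(x,t_W,r)\ge\theta|Q|$. By Lemma 5(a) and (R1), the weight of $S(W)$ within distance $r$ of $x$ is at least $((1-2\varepsilon)\theta-\kappa')|Q|>0$. □

## 3.5 One-pass dimensionality-oblivious coreset construction

Both routines have $G=b\,\ell^{O(1)}$, so the algorithm of Theorem 2 holds $kb^2\ell^{O(1)}$ points. Set $b=\lfloor s^{1/4}\rfloor$. For a sufficiently large absolute constant $c_0$ and $s\ge\ell^{c_0}$, this is at most $ks$ points, and $\log b=\Theta(\log s)$.

**Theorem 9.** *Let $s\ge\ell^{c_0}$. With unrestricted time and auxiliary memory, a deterministic one-pass algorithm that holds at most $ks$ points and does not know $D$ returns an $O(1+D/\log s)$-bounded coreset of at most $k$ points.*

*Proof.* Combine Theorem 2 with Lemma 4. □

This algorithm needs only $O(nks)$ distance evaluations, since it records every distance it measures. Viewed as an offline algorithm, it achieves ratio $O(1+D/\log\log n)$ with $nk\,\mathrm{polylog}\,n$ distance queries.

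**Theorem 10.** *Let $s\ge\ell^{c_0}$ and $M=ks$. A deterministic one-pass algorithm that holds at most $M$ points and does not know $D$ returns an*
$$O\Big(1+\frac{D\log(2+D)}{\log s}\Big)\text{-bounded coreset}$$
*of at most $k$ points, using $O(M^2)$ auxiliary words and $\mathrm{poly}(M)$ time per point.*

*Proof.* Combine Theorem 2 with Lemma 8. A running routine uses $O(\sigma^2\ell^5)$ words, and these bounds sum to $O(M^2)$ over all running routines. `Reduce` also uses $O(M^2)$ words. All steps take polynomial time. □

Since $D<\ell\le s$, the ratio in Theorem 10 is always $O(1+D)$.

# Chapter 4. A matching lower bound

As in [4, 7, 9], we answer distance queries first and choose the metric afterwards. We also have to control its doubling dimension.

**Theorem 11.** *Let $D\le\log(n/k)$ and $s\ge\max\{2,D\}$ be integers, and suppose that $h=\lfloor(D-2)/(2\log s)\rfloor\ge1$. For every deterministic one-pass algorithm holding at most $ks$ points, there is a stream of at most $n$ points, of doubling dimension at most $D$, with the following property. Even if all points held at the end are used as centers, the cost is at least $(h/10)\nu^\star$.*

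*Proof.* Let $m=2hs\le s^2$. Take $k$ copies of the set of strings $[m]^h$, and put $N=km^h\le n$. Present the strings in lexicographic order, in rounds containing one point from each copy.

A *level-$j$ block* consists of the $m^j$ strings sharing their first $h-j$ symbols. For $x,y$ in one copy, let $\lambda(x,y)$ be the least level of a block containing both. This is an ultrametric. Run the algorithm with distance $\lambda$ inside each copy, and distance $h|i-i'|$ between copies $i\ne i'$.

Set $T(y)=h$ if $y$ is held at the end. Otherwise let $T(y)$ be the largest $\lambda(x,y)$ over the points $x$ of its copy that arrive while $y$ is held, or 0 if there are none. Define
$$H(x)=\max_y\big(T(y)-\lambda(x,y)\big),$$
where $y$ ranges over the copy of $x$. Then $H\ge T\ge0$, and $H$ is 1-Lipschitz with respect to $\lambda$.

Keep the distances between copies, and for distinct points of one copy define
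$$\delta(x,y)=\min\{\lambda(x,y),\,H(x)+H(y)+1\}.$$
The Lipschitz property gives the triangle inequality inside each copy. Since copies have diameter at most $h$, the whole space is a metric.

If $y$ was held when a point $x$ of its copy arrived, then $\lambda(x,y)\le H(y)$, so $\delta(x,y)=\lambda(x,y)$. The algorithm therefore runs identically on $\delta$.

*Dimension.* A ball of radius below $2h$ contains at most $3m^h\le2^D$ points. A larger ball meets an interval of copies, and three balls of half its radius cover that interval. So the doubling dimension is at most $D$.

*Optimum.* If $T(y)\ge j\ge1$, then $y$ is held at the end of the last round of its level-$(j-1)$ block. At most $ksm^{h-j+1}$ points have this property.

If $H(x)\ge t\ge1$, then for some $j\in[t,h]$ the point $x$ shares a level-$(j-t)$ block with a point $y$ of its copy that has $T(y)=j$. Hence
$$|\{x:H(x)\ge t\}|\le h\,ks\,m^{h+1-t}=Nhs\,m^{1-t}.$$
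It follows that $\sum_xH(x)\le N+Nhs/(m-1)\le2N$. Choosing a point of least $H$-value in each copy gives
$$\nu^\star\le2\sum_xH(x)+N\le5N.$$

*The algorithm's cost.* A point $y$ held at the end has $H(y)\ge h$, so its distances within its copy equal $\lambda$. At most $m^{h-1}$ points are therefore at distance less than $h$ from $y$. All held points together account for at most $ksm^{h-1}\le N/2$ such points. The cost is at least $Nh/2$. □

Every approximation ratio is at least 1, so Theorems 9 and 11 give the following.

**Corollary 12.** *Let $s\ge\ell^{c_0}$ and $D\le\log(n/k)$. With unrestricted time and auxiliary memory, the best ratio of a deterministic one-pass algorithm holding $ks$ points, over streams of length at most $n$ and doubling dimension at most $D$, is*
$$\Theta\Big(1+\frac D{\log s}\Big).$$
*This holds whether or not the algorithm knows $D$.*

# Chapter 5. Conclusions

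We determined the trade-off between stored points, doubling dimension and deterministic approximation ratio for one-pass k-median, once the budget per center exceeds a fixed power of $\log n$. A low dimension remains useful when memory is far too small to cover a cluster, and knowing the dimension improves the ratio by at most a constant factor.

The optimal algorithm is not efficient: it records distances to discarded points and uses exhaustive search. The polynomial-time algorithm loses a factor $O(\log(2+D))$ and uses quadratically many auxiliary words. We do not know whether either loss is necessary. The exponent $c_0$ given by our proofs is large, and we make no claim about practical performance. The trade-off for smaller values of $s$ remains open.
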